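# The Worst-Case Error of Sparse Best Rank-$k$ Approximation to Higher-Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many rank-1 terms with $r$-sparse factors are needed to approximate an arbitrary $n\times\cdots\times n$ tensor of order $d$ to relative error $\varepsilon$? For fixed $d\ge2$ and $\varepsilon\in(0,1)$, and $\ln n\ll r\ll n$, we show that the answer is
$$(1+o(1))\,\frac{n^d\ln(1/\varepsilon)}{d\,r\ln(n/r)}.$$
Gaussian tensors are asymptotically the hardest, and a randomized polynomial-time deflation attains the bound on every input. For arbitrary formats and sparsity levels, we also determine the sparse best rank-1 approximation ratio up to a factor depending only on $d$, and attain it by a deterministic algorithm. For matrices with $\ln^2n\ll r\ll n$, we find the sharp constant of this ratio.

## 1 Introduction

Sparse tensor decomposition represents a multiway array by rank-1 terms whose factors have few nonzero entries [1, 13]. The terms are often computed by deflation: a sparse best rank-1 approximation (BR1Approx) is subtracted from the tensor, and the step is repeated on the residual. For matrices, the corresponding notion of rank was studied in [12].

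For dense tensors, the progress of one deflation step is governed by Qi's best rank-1 approximation ratio [11], the least possible quotient of the spectral and Frobenius norms. Its order of magnitude is known for fixed $d$ [2, 6, 8]. For sparse tensor BR1Approx, Mao and Yang [10] gave four approximation algorithms and proposed studying the sparse version of Qi's ratio. In the cubic format, their Algorithm D is shown to remove a fraction $r^d/n^{2d-1}$ of the squared norm. Truncating the longest fiber, by analogy with [8], removes $r/n^d$. We know of no better general bound in the literature.

We ask about the decomposition as a whole: *how well can every tensor be approximated by $k$ sparse rank-1 terms, and can an efficient deflation reach this accuracy?* The terms may overlap and cancel, so bounds for one step do not settle the question. Let $\varepsilon_k$ be the worst-case relative error. In the cubic format, our results are as follows.

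1. If $\ln n\ll r\ll n$ and $2\le k\ll n^d/r$, then $\ln(1/\varepsilon_k)=(1+o(1))\,k\,d\,r\ln(n/r)/n^d$.
2. For all $n,r,k$, the quantity $1-\varepsilon_k^2$ has order $\min\{1,\ kr^d/n^d,\ kr\ln(en/r)/n^d\}$. The case $k=1$ solves the problem of [10] up to constants.
3. If $\ln^2n\ll r\ll n$, every $n\times n$ matrix $A$ has an $r\times r$ submatrix of spectral norm at least $(2-o(1))\sqrt{r\ln(n/r)}\,\|A\|_F/n$. The constant 2 is optimal.

The closest earlier results are combinatorial. They are Lupanov's optimal biclique partitions [9] and their extension to hypergraphs [7], which decompose 0/1 arrays exactly and minimize the total support size. The pieces there are very unbalanced, whereas our constant requires using the supports in all $d$ modes fully. Greedy attainment of the Gaussian rate-distortion bound is known for random dictionaries [14], while our dictionary is prescribed.

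Several ingredients are borrowed. The first algorithm uses the fact that tangent vectors to the rank-1 tensors are limits of rank-2 tensors [3], together with the row step of Algorithm D of [10]. The second is a real-valued form of the grouping arguments of Lupanov [9] and Erdős [5]. The lower bounds on the error combine Warren's theorem [16] with Dudley's sampling argument [4].

Sect. 2 defines the problem. Sect. 3 gives the algorithms and their bounds, and Sect. 4 shows that these bounds are tight. Sect. 5 concludes.

## 2 Sparse Tensor Best Rank-$k$ Approximation

The order $d\ge2$ is fixed, and $c,C$ denote positive constants depending only on $d$. We write $\circ$ for the outer product and $\|x\|_0$ for the number of nonzero entries of $x$. The truncation $[x]_s$ keeps the $s$ entries of $x$ of largest magnitude and sets the others to zero. The map $x\mapsto\|[x]_s\|$ is a norm. The root mean square of the entries of $\mathcal A$ is denoted by $\rho(\mathcal A)$.

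Fix integers $1\le r_j\le n_j$. Let $\Sigma_k\subset\mathbb R^{n_1\times\cdots\times n_d}$ consist of the sums of at most $k$ tensors $x_1\circ\cdots\circ x_d$ with $\|x_j\|_0\le r_j$. The quantity of interest is
$$\boxed{\ \varepsilon_k=\max_{\|\mathcal A\|_F=1}\ \inf_{\mathcal B\in\Sigma_k}\|\mathcal A-\mathcal B\|_F.\ }$$
The optimal value of sparse BR1Approx is
$$\sigma(\mathcal A)=\max\{\langle\mathcal A,\mathcal X\rangle:\ \mathcal X\in\Sigma_1,\ \|\mathcal X\|_F=1\}.$$
The *sparse best rank-1 approximation ratio* is $\tau=\min_{\mathcal A\ne0}\sigma(\mathcal A)/\|\mathcal A\|_F$. It satisfies $\tau^2=1-\varepsilon_1^2$.

Put
$$N=\prod_jn_j,\qquad R=\sum_jr_j,\qquad L_j=\ln\frac{en_j}{r_j},\qquad H=\sum_jr_jL_j.$$
One term has at most $R$ real parameters, and there are at most $e^H$ choices of supports of sizes $r_1,\dots,r_d$. Asymptotic statements refer to sequences of formats satisfying
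$$H/R\to\infty,\qquad r_{\min}/L_{\max}\to\infty. \tag{S}$$
For cubic formats, this means $\ln n\ll r\ll n$. Under (S) we set $b=\lceil\sqrt{r_{\min}L_{\max}}\rceil$, so that $L_{\max}\ll b\ll r_{\min}$.

For arbitrary formats, the relevant parameter is
$$\Phi=\min_{S\subseteq\{1,\dots,d\}}H_S\prod_{j\notin S}r_j,$$
where $H_S=\sum_{j\in S}r_jL_j$ for $S\neq\emptyset$ and $H_\emptyset=1$. Running times count real arithmetic operations.

## 3 Approximation Algorithms and Approximation Bounds

We begin with a lemma on truncation. It says that either a random vector does as well on a given matrix as on a Gaussian matrix, or one of the normalized rows does much better.

**Lemma 3.1.** *There is a function $\psi\ge0$ with $\psi(L)/L\to1$ as $L\to\infty$ for which the following holds. Let $M\in\mathbb R^{n\times b}$ have rows $m_i$, let $1\le s\le n$, and put*
$$L=\ln(en/s),\qquad f(a)=\|[Ma]_s\|,\qquad\gamma=\max_{m_i\ne0}f(m_i/\|m_i\|),$$
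*with $\gamma=0$ if $M=0$. If $a$ is uniform on the unit sphere of $\mathbb R^b$, then*
$$\big(\mathbb Ef(a)^2\big)^{1/2}+2\sqrt{L/b}\;\gamma\ \ge\ \sqrt{2s\psi(L)}\;\rho(M).$$

*Proof.* Set $\psi=0$ below a large absolute constant, and assume that $L$ exceeds it. For a standard normal $\zeta$, define $t$ by
$$\mathbb P(\zeta\ge t)=2L^3s/n=2L^3e^{1-L}.$$
Then $t^2\le2L$ and $t^2/(2L)\to1$. Put $\psi(L)=(1-1/L)^3t^2/2$.

Scale $M$ so that $\|M\|_F^2=n$, and let $g\in\mathbb R^b$ be standard Gaussian. Since $\mathbb Ef(g)^2=b\,\mathbb Ef(a)^2$, we must show that
$$(\mathbb Ef(g)^2)^{1/2}+2\sqrt L\,\gamma\ge\sqrt{2s\psi(L)}.$$
The set $G=\{i:\|m_i\|^2\ge1-1/L\}$ satisfies $\sum_{i\in G}\|m_i\|^2\ge n/L$.

If $|G|\le n/(2L^2)$, then the $s$ longest rows have total squared norm at least $\min\{1,s/|G|\}\,n/L\ge2sL$. Hence $\mathbb Ef(g)^2\ge2sL$, which suffices.

Otherwise put $w_i=m_i/\|m_i\|$ and $Z(g)=\#\{i\in G:\langle w_i,g\rangle\ge t\}$, so that $\mathbb EZ\ge Ls$. Independently choose $i$ uniformly from $G$, and a standard normal $\zeta'$ conditioned on $\zeta'\ge t$. Set
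$$g'=g+(\zeta'-\langle w_i,g\rangle)w_i.$$
Given $i$, the vector $g'$ has the law of $g$ conditioned on $\langle w_i,g\rangle\ge t$. Thus the law of $g'$ has density $Z/\mathbb EZ$ with respect to that of $g$, and
$$\mathbb P(Z(g')<s)\le s/\mathbb EZ\le1/L.$$
It follows that $\mathbb Ef(g')\ge(1-1/L)^{3/2}t\sqrt s=\sqrt{2s\psi(L)}$. Since $f$ is a seminorm and $\mathbb E\zeta'\le t+1$, we also have
$$\mathbb Ef(g')\le\mathbb Ef(g)+(t+2)\gamma\le\mathbb Ef(g)+2\sqrt L\,\gamma.\qquad\square$$

### 3.1 The first algorithm

The first algorithm finds $q\in\{2,3\}$ terms at once. Assume $b\le r_{\min}/2$, which eventually holds under (S). Put $s_j=\min\{n_j,q(r_j-b)\}$, so that $r_j\le s_j\le3r_j$. Let $(c_1,\dots,c_q)$ be $(1,-1)$ or $(1,1,-2)$. The input is scaled to have unit norm.

> **Algorithm 1.** Input: $\mathcal A$ with $\|\mathcal A\|_F=1$, and $q\in\{2,3\}$.
>
> 1. Independently for each $j$, choose a uniform $b$-element set $I_j\subseteq\{1,\dots,n_j\}$ and a uniform unit vector $a_j$ supported on $I_j$.
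> 2. Let $h_j\in\mathbb R^{n_j}$ be the contraction of $\mathcal A$ with all $a_l$, $l\ne j$. Obtain $v_j$ from $[h_j]_{s_j}$ by setting the entries in $I_j$ to zero.
> 3. Split the entries of $v_j$ to write $v_j=\sum_{p=1}^qv_j^p$ with $\|v_j^p\|_0\le r_j-b$. Set
> $$\mathcal B_0=\sum_{p=1}^qNc_p\Big(a_1+\frac{v_1^p}{Nc_p}\Big)\circ\cdots\circ\Big(a_d+\frac{v_d^p}{Nc_p}\Big).$$
> 4. For each $j$, let $j'$ be the cyclically next mode. Form $M_j\in\mathbb R^{n_j\times b}$ by contracting $\mathcal A$ with all $a_l$, $l\notin\{j,j'\}$, and restricting mode $j'$ to $I_{j'}$. Let $w_j$ maximize $\|[M_jw]_{s_j}\|$ over the normalized nonzero rows $w$ of $M_j$. Let $\mathcal B_j$ be the rank-1 tensor with factor $[M_jw_j]_{s_j}$ in mode $j$, factor $w_j$ in mode $j'$, and factors $a_l$ elsewhere. If $M_j=0$, set $\mathcal B_j=0$.
> 5. Return whichever of $\mathcal B_0,\dots,\mathcal B_d$ is closest to $\mathcal A$.

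The cost is $O(N+\sum_jn_j^2(b+\log n_j))$. The output lies in $\Sigma_q$: this is immediate for $\mathcal B_0$, and for $\mathcal B_j$ one splits the factor in mode $j$ into $q$ pieces. For $k\ge2$ terms, write $k$ as a sum of twos and threes, and apply the algorithm to the successive residuals.

**Theorem 3.1.** *Under (S), for every $\mathcal A$ and every $k\ge2$, this deflation returns $\mathcal B\in\Sigma_k$ with*
$$\mathbb E\|\mathcal A-\mathcal B\|_F^2\le\exp\big(-(2-o(1))\,kH/N\big)\,\|\mathcal A\|_F^2.$$
*The $o(1)$ term does not depend on $\mathcal A$ or $k$.*

*Proof.* Consider one call, with output $\mathcal B$, and put $\Delta=1-\|\mathcal A-\mathcal B\|_F^2$. By iteration, it suffices to prove $\mathbb E\Delta\ge(2-o(1))qH/N$.

Define
$$\mathcal T=\sum_ja_1\circ\cdots\circ a_{j-1}\circ v_j\circ a_{j+1}\circ\cdots\circ a_d,\qquad F^2=\sum_j\|v_j\|^2.$$
The summands of $\mathcal T$ are orthogonal because $v_j\perp a_j$. Hence $\|\mathcal T\|_F^2=F^2=\langle\mathcal A,\mathcal T\rangle$, which gives $\|\mathcal A-\mathcal T\|_F^2=1-F^2$ and $F\le1$.

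Now expand $\mathcal B_0$. The terms containing no $v_j^p$ cancel, since $\sum_pc_p=0$. Those containing exactly one sum to $\mathcal T$. Each of the at most $3\cdot2^d$ remaining terms has norm at most $F^2/N$. Moreover, with $\gamma_j=\|\mathcal B_j\|_F$, we have $\langle\mathcal A,\mathcal B_j\rangle=\gamma_j^2$. Therefore
$$\Delta\ge\max\{(1-C/N)F^2,\ \gamma_1^2,\dots,\gamma_d^2\}.\tag{1}$$

Since $\mathbb Ea_la_l^\top$ is $1/n_l$ times the identity and $I_{j'}$ is uniform, $\mathbb E\rho(M_j)^2=1/N$. Given $M_j$, the vector $h_j$ is the image under $M_j$ of a uniform unit vector. Put $\kappa=2\sqrt{L_{\max}/b}=o(1)$ and $L_j'=\ln(en_j/s_j)\in[L_j-\ln3,L_j]$. Lemma 3.1 and the inequality $(x+\kappa y)^2\le(1+\kappa)(x^2+\kappa y^2)$ give
$$(1+\kappa)\big(\mathbb E\|[h_j]_{s_j}\|^2+\kappa\,\mathbb E\gamma_j^2\big)\ge2s_j\psi(L_j')/N.\tag{2}$$
The set $I_j$ is independent of $h_j$, so $\mathbb E\|v_j\|^2=(1-b/n_j)\,\mathbb E\|[h_j]_{s_j}\|^2$. Summing (2) over $j$ and using (1), we obtain
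$$(1+o(1))\,\mathbb E\Delta\ge\frac2N\sum_js_j\psi(L_j').$$
A mode with $L_j\ge\sqrt{H/R}$ has $s_j\psi(L_j')=(1-o(1))qr_jL_j$. The other modes contribute at most $R\sqrt{H/R}=o(H)$ to $H$. The sum is thus at least $(1-o(1))qH$. $\square$

### 3.2 The second algorithm

The second algorithm finds one term and needs no assumption on the format. Order the modes so that $r_1L_1\le\cdots\le r_dL_d$, and define
$$\Phi_0=1,\qquad\Phi_j=r_j\min\{L_j,\Phi_{j-1}\}.$$
Then $\Phi_d$ is the least of the numbers $\prod_ir_i$ and $r_jL_j\prod_{i>j}r_i$, $1\le j\le d$. Taking $S=\emptyset$ or $S=\{1,\dots,j\}$ shows that $\Phi\le d\,\Phi_d$.

A finite list $D$ of unit tensors of a common format has *quality* $P$ if $\max_{\mathcal X\in D}\langle\mathcal B,\mathcal X\rangle^2\ge P\rho(\mathcal B)^2$ for every $\mathcal B$ of that format.

**Lemma 3.2.** *Let $D$ have quality $P$. Let $\mathcal B$ consist of $m\ge t|D|$ slices $\mathcal B_i$ of the format of $D$, where $t$ is a positive integer. Then some $\mathcal X\in D$ satisfies*
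$$\big\|[(\langle\mathcal B_i,\mathcal X\rangle)_{i\le m}]_t\big\|^2\ge tP\rho(\mathcal B)^2/2.$$

*Proof.* Assign each slice to its best element of $D$. The squared inner products sum to at least $mP\rho(\mathcal B)^2$. Divide the slices assigned to each element into as few groups of size at most $t$ as possible. There are at most $m/t+|D|\le2m/t$ groups, and the best one gives the claim. $\square$

For $u\ge0$, define lists $D_j(u)$ of format $m_1\times\cdots\times m_j$ recursively. If $j=0$ or $u<8$, let all $m_i=1$ and $D_j(u)=\{1\}$. Otherwise put
$$t=\min\{r_j,\lfloor u/8\rfloor\},\qquad D'=D_{j-1}\big(\min\{L_j-1,\ u/(4t)\}\big),\qquad m_j=t|D'|,$$
$$D_j(u)=\{\mathcal X\circ z/\|z\|:\ \mathcal X\in D',\ z\in\mathbb Z^{m_j},\ 1\le\|z\|_0\le t,\ \|z\|_1\le2t\}.$$
Every element has rank 1, and its $i$-th factor is $r_i$-sparse.

**Lemma 3.3.** *We have $m_i\le n_i$ and $|D_j(u)|\le e^u$, and $D_j(u)$ has quality $50^{-j}\min\{1+u,\Phi_j\}$.*

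*Proof.* The list $\{1\}$ has quality 1, which settles the base cases. In the recursive case, induction gives $m_j\le r_je^{L_j-1}=n_j$. There are at most $2^t\binom{3t}t\le16^t$ admissible vectors $z$ supported in a given $t$-element set. Hence
$$|D_j(u)|\le|D'|\binom{m_j}t16^t\le|D'|^{2t}(16e)^t\le e^{u/2+4t}\le e^u.$$

Given $\mathcal B\ne0$, let $y$ be the truncated vector of Lemma 3.2. Round each entry of $2\sqrt t\,y/\|y\|$ toward zero to obtain $z$. The rounding error has norm at most $\sqrt t$. So $z$ is admissible and $\langle y,z/\|z\|\rangle^2\ge\frac34\|y\|^2$. The quality is therefore at least
$$\tfrac38\,50^{1-j}\min\big\{t\min\{L_j,\Phi_{j-1}\},\ u/4\big\}.$$
The first entry of the minimum equals $\Phi_j$ if $t=r_j$, and is at least $\lfloor u/8\rfloor$ otherwise. Since $\lfloor u/8\rfloor\ge(1+u)/17$ for $u\ge8$, the claim follows. $\square$

> **Algorithm 2.** Input: $\mathcal A\ne0$.
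>
> 1. Construct $D=D_{d-1}(L_d-1)$, of format $m_1\times\cdots\times m_{d-1}$.
> 2. For $j=1,\dots,d-1$ in turn, keep only the $m_j$ slices in mode $j$ of largest Frobenius norm.
> 3. For each $\mathcal X\in D$, contract the remaining subtensor with $\mathcal X$ to get $h_{\mathcal X}\in\mathbb R^{n_d}$.
> 4. Choose $\mathcal X$ so that $y=[h_{\mathcal X}]_{r_d}$ is longest, and return $\mathcal X\circ y/\|y\|$, padded with zeros.

Since $|D|\le n_d/r_d$, the algorithm runs in deterministic polynomial time.

**Theorem 3.2.** *The output $\mathcal Y\in\Sigma_1$ of Algorithm 2 satisfies*
$$\langle\mathcal A,\mathcal Y\rangle^2\ge\frac{\Phi}{d\,50^dN}\,\|\mathcal A\|_F^2.$$
*Consequently, $1-\varepsilon_k^2\ge c\min\{1,k\Phi/N\}$ for all $k\ge1$.*

*Proof.* Step 2 does not decrease $\rho$. Lemma 3.3 and Lemma 3.2 with $t=r_d$ give $\langle\mathcal A,\mathcal Y\rangle^2\ge\frac12\,50^{1-d}\Phi_d\,\rho(\mathcal A)^2$. This proves the first claim. Deflating $k$ times gives $\varepsilon_k^2\le(1-c\Phi/N)^k$, which implies the second. $\square$

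### 3.3 A single term for matrices

Algorithm 1 relies on cancellation between at least two terms. For matrices, one term already achieves the same constant.

**Theorem 3.3.** *Let $d=2$. Assume (S) and $r_{\min}/L_{\max}^2\to\infty$. Then $\tau^2\ge(2-o(1))H/N$.*

*Proof.* Suppose that, along a sequence, there are matrices $A$ with $\rho(A)=1$ and $\sigma^2:=\sigma(A)^2\le(2-4\alpha)H$, where $\alpha>0$ is fixed.

We use Lemma 3.1 in the following form. Let $B$ consist of $n'\ge s$ columns of $A$, where $L'=\ln(en'/s)\to\infty$ and $L'\le L_{\max}$. Apply the lemma to the transpose of the $b$ longest rows of $B$, and bound both $f(a)$ and $\gamma$ by the maximum of $f$ on the unit sphere. This gives a $b$-sparse unit vector $a$ with
$$\|[B^\top a]_s\|^2\ge(2-o(1))\,sL'\rho(B)^2.\tag{3}$$

Pass to a subsequence along which $r_1L_1/H$ converges. If the limit is 0, then $L_2\to\infty$ by (S), and (3) with $B=A$, $s=r_2$ is a contradiction. The limit 1 is symmetric. We may therefore assume that $\sigma^2=O(r_jL_j)$ and $L_j\to\infty$ for both $j$, and that $L_1\le L_2$.

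Write $A=A'+A''$, where $A''$ contains the $r_1$ entries of largest magnitude in each column. Each column of $A''$ has squared norm at most $\sigma^2=O(r_1L_1)$. Each entry of $A'$ has square at most $\sigma^2/r_1=O(L_1)$.

*Step 1: a pool of columns.* Every column of $A$ has squared norm $O(n_1L_1)$, and the average is $n_1$. Thus $\Omega(n_2/L_1^2)$ columns have squared norm at least $(1-1/L_1)n_1$. Apply (3) to these columns with $s=Kr_2$, where $K=\lfloor L_1\rfloor$. Here $L'=L_2-O(\ln L_2)$.

Put $h=A^\top a$. From the $s$ selected entries of $h$, discard the $r_2$ largest, whose squares sum to at most $\sigma^2$. The remaining index set $J$ satisfies
$$|J|=(K-1)r_2,\qquad\|h_J\|^2\ge(2-o(1))Kr_2L_2,\qquad\max_{l\in J}h_l^2=O(L_2).$$
Let $w=\sqrt K\,h_J/\|h_J\|$, so that $\|w\|^2=K$ and $w_l^2=O(1/r_2)$. Under a measure $\mathbb P$, let $\delta_l$, $l\in J$, be independent Bernoulli variables of mean $1/K$. Let $y$ be supported on $J$ with $y_l=\delta_lw_l$. For every outcome,
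$$(a^\top Ay)^2=K^{-1}\|h_J\|^2\|y\|^4\ge(2-o(1))\,r_2L_2\|y\|^4.\tag{4}$$

*Step 2: rows of large variance.* Define
$$v_i=K^{-1}\sum_{l\in J}w_l^2(A'_{il})^2,\qquad v_i''=K^{-1}\sum_{l\in J}w_l^2(A''_{il})^2.$$
We have $v_i=O(L_1)$ and $\sum_iv_i''=O(r_1L_1)$. By the choice of columns, the average of the $v_i$ is eventually at least $1-2/L_1$. As $r_1=n_1e^{1-L_1}$, the set
$$I=\{i\notin\operatorname{supp}a:\ v_i\ge1-3/L_1,\ v_i''\le1\}$$
has size $\Omega(n_1/L_1^2)$.

*Step 3: a change of measure.* Put $t=\sqrt{2(1-\alpha)L_1}$ and fix $i\in I$. Choose $\xi\in\{\pm1\}$ with $\xi\,\mathbb E_{\mathbb P}(Ay)_i\ge0$. Under $\mathbb Q_i$, let the $\delta_l$ be independent with means $(1+\theta_l)/K$, where
$$\theta_l=\xi\,t\,w_lA'_{il}/\sqrt{v_i}=O(L_1/\sqrt{r_2})=o(1),\qquad K^{-1}\sum_l\theta_l^2=t^2.$$
The following estimates hold under $\mathbb Q_i$, uniformly in $i$.

- $\|y\|_0$ has mean $(1+o(1))r_2$ and variance $O(r_2)$.
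- $\|y\|^2$ has mean $1+o(1)$ and variance $O(1/r_2)$.
- $\xi(Ay)_i$ has mean at least $t\sqrt{v_i}$, because $A'_{il}A_{il}=(A'_{il})^2$. Its variance is at most $2(v_i+v_i'')=O(v_i)$.
- The log-likelihood ratio
$$\ln\frac{d\mathbb Q_i}{d\mathbb P}=\sum_l\Big(\delta_l\ln(1+\theta_l)+(1-\delta_l)\ln\big(1-\tfrac{\theta_l}{K-1}\big)\Big)$$
has mean $(1+o(1))t^2/2$ and variance $O(t^2)$, by Taylor expansion.

Let $\beta\to0$ sufficiently slowly, and let $E$ be the event that $\|y\|_0\le(1+\beta)r_2$ and $|\|y\|^2-1|\le\beta$. By Chebyshev's inequality, with $\mathbb Q_i$-probability at least $1/2$, the event $E$ holds together with $|(Ay)_i|\ge(1-\beta)t$ and $d\mathbb Q_i/d\mathbb P\le e^{(1-\alpha/2)L_1}$. Hence, eventually,
$$\sum_{i\in I}\mathbb P\big(E,\ |(Ay)_i|\ge(1-\beta)t\big)\ge\tfrac12|I|\,e^{-(1-\alpha/2)L_1}\ge r_1.$$

So some outcome in $E$ has at least $r_1$ such rows. These rows are disjoint from the support of $a$, and (4) gives
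$$\|[Ay]_{r_1+b}\|^2\ge(1-\beta)^2r_1t^2+(a^\top Ay)^2\ge(2-2\alpha-o(1))H.$$
Let $x$ be the normalization of $[Ay]_{r_1}$. We have $\|[z]_s\|^2\ge(s/s')\|[z]_{s'}\|^2$ whenever $s\le s'$. Applying this first to $Ay$ and then to $A^\top x$ yields
$$\sigma^2\ge\|[A^\top x]_{r_2}\|^2\ge(2-2\alpha-o(1))H,$$
a contradiction. $\square$

Table 1 compares the algorithmic guarantees in the cubic format.

**Table 1.** Fraction of the squared norm removed per term, multiplied by $n^d$.

| Method | Guarantee | Range |
|---|---|---|
| Algorithm D, as analyzed in [10] | $r^d/n^{d-1}$ | all $n,r$ |
| Truncated longest fiber | $r$ | all $n,r$ |
| Algorithm 1 (in expectation) | $(2-o(1))\,d\,r\ln(n/r)$ | $\ln n\ll r\ll n$ |
| Algorithm 2 | $c\min\{r^d,\ r\ln(en/r)\}$ | all $n,r$ |

## 4 Tightness of the Approximation Bounds

The terms of a decomposition can be arbitrarily large, so their factors cannot simply be discretized. We use Warren's theorem [16] instead: $p\ge m$ real polynomials of degree at most $d$ in $m$ variables realize at most $(4edp/m)^m$ sign vectors in $\{\pm1\}^p$.

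We also use two standard facts about a standard Gaussian vector $g$; see, e.g., [15].

- *Concentration.* If $f$ is 1-Lipschitz, then $\mathbb Ee^{s(f(g)-\mathbb Ef(g))}\le e^{s^2/2}$ for all real $s$.
- *Dudley's inequality.* If $U$ has $\delta$-covering numbers $\mathcal N(\delta)$, then $\mathbb E\sup_{u\in U}\langle g,u\rangle\le C\int_0^\infty\sqrt{\ln\mathcal N(\delta)}\,d\delta$.

Let $U_k$ be the set of unit tensors in $\Sigma_k$. For a standard Gaussian tensor $\mathcal G$, put $W_k=\sup_{\mathcal X\in U_k}\langle\mathcal G,\mathcal X\rangle$. Since $\Sigma_k$ is closed under scalar multiplication,
$$\operatorname{dist}(\mathcal G,\Sigma_k)^2=\|\mathcal G\|_F^2-W_k^2.\tag{5}$$
The next lemma also holds for $d=1$.

**Lemma 4.1.** *For $0<\delta\le1$, the set $U_k$ has a $\delta$-net of size at most $e^{kH}(C/\delta)^{2kR}$. Moreover,*
$$\mathbb EW_k\le\sqrt{2kH}+C\sqrt{kR}.$$

*Proof.* Fix one of the at most $e^{kH}$ choices of supports. The corresponding part of $\Sigma_k$ is the image of a polynomial map of degree $d$ in $m=kR$ variables. Suppose that it contains $M$ unit tensors at mutual distance at least $\delta$.

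A random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some $p=m+\lceil(2\pi/\delta)\ln M\rceil$ hyperplanes separate all pairs and contain none of the points. Warren's theorem gives, for $y=M^{1/m}$,
$$y\le4ed\big(2+(2\pi/\delta)\ln y\big)\le C\sqrt y/\delta.$$
Thus $M\le(C/\delta)^{2m}$, which proves the first claim.

For fixed supports, Dudley's inequality now bounds the expected supremum by $C\sqrt m$. Each of these suprema is 1-Lipschitz in $\mathcal G$. By concentration, taking the maximum of $e^{kH}$ of them adds at most $\sqrt{2kH}$ to the expectation. $\square$

**Theorem 4.1.** *Assume (S) and $2\le k=o(N/R)$. Then*
$$\ln(1/\varepsilon_k)=(1+o(1))\,kH/N.$$
*The inequality "$\le$" also holds for $k=1$. If $d=2$ and $r_{\min}/L_{\max}^2\to\infty$, then the equality holds for $k=1$ as well.*

*Proof.* Theorems 3.1 and 3.3 give "$\ge$". For the converse, let $k\ge1$, and put $\lambda=H/R\to\infty$ and $x=kH/(N-1)$. Then $x/\lambda\to0$.

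Suppose first that $x\le1/\lambda$. By (5), $W_k\ge\sqrt{1-\varepsilon_k^2}\,\|\mathcal G\|_F$. Since $\mathbb E\|\mathcal G\|_F\ge\sqrt{N-1}$, Lemma 4.1 gives $1-\varepsilon_k^2\le(2+o(1))x$. As $x\to0$, this implies $\ln(1/\varepsilon_k)\le(1+o(1))x$.

Suppose next that $x>1/\lambda$, and take $\delta=\lambda^{-2}e^{-2x}$. The net of Lemma 4.1 has at most $e^{(N-1)x(1+\omega)}$ points, where
$$\omega=(2/\lambda)\ln(C/\delta)=o(1).$$
Every unit tensor lies within $\varepsilon_k+\delta$ of the line through some net point.

The squared distance from a uniform unit tensor to a fixed line has the law $\mathrm{Beta}(\frac{N-1}2,\frac12)$. Rescaling the variable in the beta integral shows that this distance is at most $z$ with probability at most $z^{N-1}$. A union bound therefore gives $\varepsilon_k+\delta\ge e^{-x(1+\omega)}$. Once $\omega\le1$, we get $\varepsilon_k\ge(1-\lambda^{-2})e^{-x(1+\omega)}$. The claim follows because $\lambda^{-2}=o(x)$. $\square$

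The range of $k$ is essentially the largest possible. Indeed, cutting the fibers of a mode with largest $r_j$ into sparse pieces shows that $\varepsilon_k=0$ for $k\ge2dN/R$.

**Corollary 4.1.** *Under (S), for fixed $\varepsilon\in(0,1)$, the least $k$ with $\varepsilon_k\le\varepsilon$ is $(1+o(1))\,N\ln(1/\varepsilon)/H$.*

*Proof.* We have $H\le\sum_jn_j=o(N)$ and $N/H=o(N/R)$. So Theorem 4.1 applies to all $k$ of order $N/H$, and $\varepsilon_k$ is nonincreasing in $k$. $\square$

**Theorem 4.2.** *For all formats, all sparsity levels and all $k\ge1$,*
$$c\min\{1,k\Phi/N\}\le1-\varepsilon_k^2\le C\min\{1,k\Phi/N\}.$$
*In particular, $\tau$ has order $\sqrt{\Phi/N}$.*

*Proof.* By Theorem 3.2, it remains to show that $1-\varepsilon_k^2\le CkH_S\prod_{j\notin S}r_j/N$ for every $S$. For $S=\emptyset$, take the all-one tensor, and note that $k$ terms touch at most $k\prod_jr_j$ entries.

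For $S\ne\emptyset$, consider a Gaussian tensor $\mathcal G$ on the modes in $S$, with $N_S=\prod_{j\in S}n_j$ entries. By Lemma 4.1 and concentration, $W_l\le C\sqrt{lH_S}$ for all $l\ge1$, except with probability at most $\sum_le^{-9l/2}<3/16$. The Paley–Zygmund inequality gives $\|\mathcal G\|_F^2\ge N_S/4$ with probability at least $3/16$. By (5), there is thus a unit tensor $\mathcal G_0$ on these modes with
$$\operatorname{dist}(\mathcal G_0,\Sigma_l)^2\ge1-ClH_S/N_S\qquad\text{for all }l\ge0.$$

Let $\mathcal A$ equal $\mathcal G_0$ on each of the $N/N_S$ slices obtained by fixing the indices outside $S$. If $\mathcal B\in\Sigma_k$, its $p$-th slice is a sum of $l_p$ sparse terms, where $\sum_pl_p\le k\prod_{j\notin S}r_j$. Summing over the slices gives
$$\frac{\|\mathcal A-\mathcal B\|_F^2}{\|\mathcal A\|_F^2}\ge1-\frac{CkH_S\prod_{j\notin S}r_j}N.\qquad\square$$

**Remark 4.1.** When $r_j=n_j$ for all $j$, the parameter $\Phi$ has order $\max_jn_j$, which recovers the dense estimate of [8]. In general, the proper nonempty subsets $S$ are needed. For example, take $d=3$, $n_1=n_2=r_1=r_2=r_3=r$ and $n_3=r\lceil e^{r^2}\rceil$. Then $\Phi$ has order $r^2$, while both $S=\emptyset$ and $S=\{1,2,3\}$ give order $r^3$.

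## 5 Conclusions

Under (S), the worst-case error of $k$ sparse rank-1 terms, for $2\le k=o(N/R)$, is determined to leading order by the number of available supports. A polynomial-time deflation attains this error. For every format, the sparse best rank-1 approximation ratio has order $\sqrt{\Phi/N}$.

We have not determined the sharp constant for a single term when $d\ge3$. Assume (S) and $r_{\min}\gg L_{\max}^2$. Applying Theorem 3.3 to the heaviest matrix slice in the two modes with largest $r_jL_j$, and using Theorem 4.1, gives
$$(4/d-o(1))\,H/N\le\tau^2\le(2+o(1))\,H/N.$$
We conjecture that the upper bound is sharp. Also, Algorithm 1 uses large terms that nearly cancel, and we have not tested its numerical behavior.
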